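# Optimal Learning-Assisted Algorithms for Peak-Aware Energy Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact trade-off between consistency and robustness for randomized peak-aware energy scheduling. There are two closed-form frontiers. One applies when the local generator can cover every demand, which includes the 0/1 problem of Lee, Hajiesmaili, and Li. The other applies when the generator's capacity can bind. A prediction of the optimal peak suffices to attain either frontier, and a forecast of the whole input cannot beat it. We then optimize for each individual forecast, with arbitrary demands and prices. An explicit formula describes which partial schedules can be completed robustly, and it reduces the design of the best robust algorithm to one linear program. This reduction is exact when slot lengths may vary. For unit slots it holds up to an additive term independent of the horizon and the peak price.

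## 1 Introduction

A large electricity customer pays for the energy it draws and also for its highest draw in the billing cycle. An on-site generator can lower the second charge, but its energy costs more than grid energy. The customer must decide how high a peak to accept before knowing how often that peak will be useful.

Zhang et al. [2] studied this peak-aware energy generation scheduling problem (PAEGS) by competitive analysis. Lee, Hajiesmaili, and Li [1] added untrusted predictions, following [5, 13]. An algorithm is *$c$-consistent* if its competitive ratio is at most $c$ under correct predictions, and *$r$-robust* if its ratio is at most $r$ under all predictions. The main theorem of [1] states a family of such pairs for a randomized algorithm, without a lower bound. The later paper [3] proves Pareto optimality among deterministic algorithms and proposes a randomized algorithm that dominates them.

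Randomized optimality is understood for ski rental, the limiting case of 0/1 demand and free grid energy. There the trade-off of [5] is tight [6, 7], and optimal algorithms are known for each individual prediction [10]. With 0/1 demand and a constant positive price, PAEGS is two-slope ski rental [8], or the Bahncard problem [9] without expiry. A learning-assisted Bahncard algorithm appears in [7]. Recent work treats peak charges with flexible demand [12] and with risk-sensitive objectives [4]. The text of [4] was not available to us, so we make no comparison with it.

**Summary of contributions:** Let $\beta$ be the ratio of the lowest grid price to the generator's unit cost.

First, we characterize all attainable pairs $(c,r)$, for every $\beta$, with an algorithm $\lambda$CAP and a matching lower bound (Theorem 1). The algorithm handles real demands, varying prices and limited capacity. Its guarantee degrades linearly with the prediction error.

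Second, we give an algorithm PLAN that optimizes the cost on each forecast subject to $r$-robustness (Theorem 2). The usual decomposition into independent unit layers cannot do this. The main step is to show that, among all possible futures, only a constant demand followed by one spike needs to be guarded against.

Last, we correct two earlier statements. The robustness bound in [1, Theorem 2] fails for every $\lambda<1$. The ratio $e/(e-1+\beta)$ in [2, Theorem 4] is unattainable when capacity can bind, and Theorem 1 supplies the correct value.

## 2 Problem Formulation and Existing Algorithms

**Problem statement:** In slot $t=1,\dots,T$ the algorithm sees a demand $d(t)\ge0$ and a price $p(t)\in[p^{\min},p_g]$. It chooses generator output $u(t)\in[0,C]$ and grid purchase $v(t)\ge0$ with $u(t)+v(t)\ge d(t)$. It pays
$$\sum_t p(t)v(t)+p_m\max_t v(t)+p_g\sum_t u(t).$$
We take $C\ge1$ and $\beta=p^{\min}/p_g\in(0,1)$. An index $\eta$ distinguishes two regimes:

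- $\eta=0$: all demands are at most $C$. This includes the basic problem PAEGS-b of [1], where $d,u,v\in\{0,1\}$.
- $\eta=1$: demands are unrestricted.

Randomized algorithms are measured by expected cost against an oblivious adversary. A pair $(c,r)$ is *attainable* if a $c$-consistent, $r$-robust algorithm exists for every $p_m$ and $T$. We may assume $1\le c\le r$.

A *forecast* predicts the whole input. A *peak prediction* is one number $\hat P\ge 0$, and it is correct if some optimal offline schedule has peak $\hat P$. A correct forecast determines a correct peak prediction.

From now on all costs are divided by $p_m$. Put
$$w_t=\frac{p_g-p(t)}{p_m},\qquad b_t=\frac{p(t)}{p_m},\qquad a=\frac{\beta}{1-\beta},\qquad L_t=\max_{s\le t}\,(d(s)-C)^+ .$$
Then $b_t\ge aw_t$. A *peak path* is a nondecreasing sequence $V_t\ge L_t$, with $V_0=L_0=0$. Buying $v(t)=\min(d(t),V_t)$ is feasible and costs at most $K_T+V_T$, where
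$$K_t=\sum_{s\le t}\big[b_sd(s)+w_s(d(s)-V_s)^+\big].$$

For a height $z\ge0$, called a *layer*, define
$$\sigma_t(z)=\sum_{s\le t:\ d(s)>z}w_s,\qquad \ell_t(z)=\begin{cases}0,&z<L_t,\\(1-\sigma_t(z))^+,&z\ge L_t.\end{cases}$$
Layers below $L_t$ are *forced*. The function $\ell_t$ is nondecreasing in $z$. Let $\mathrm{OPT}_t$ be the offline optimum of the first $t$ slots.

**Summary of prior work:** For PAEGS-b the offline optimum uses the grid if $\sigma=\sigma_T(0)>1$, and the generator otherwise. The algorithms of [1, 2] move to the grid once $\sigma_t(0)$ reaches a threshold $s$.

*Without predictions.* BED [2] takes $s=1$ and has ratio $2-\beta$. RED [2] draws $s$ with density $e^s/(e-1+\beta)$ on $[0,1]$ and puts the remaining mass at $\infty$. Its ratio on PAEGS-b is $e/(e-1+\beta)$.

*With a prediction $\hat\sigma$.* $\lambda$BED [1] is $(1+\lambda)$-consistent and $(1+(1-\beta)/\lambda)$-robust. $\lambda$RED [1] moves part of RED's mass to $s=-1$ or $s=\infty$. Both depend only on whether $\hat\sigma>1$, which amounts to a peak prediction $\hat P\in\{0,1\}$.

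## 3 Learning-Assisted Online Algorithms

We begin with two standard facts. The first is the layering of [2], and the second is the averaging argument used for one-way trading [11, 12].

**Proposition 1.**

(i) *We have $\mathrm{OPT}_t=\sum_{s\le t}b_sd(s)+\int_0^\infty(1-\ell_t(z))\,dz$. If $P$ is an optimal peak, then $P\ge L_T$, $\ell_T(z)=0$ for $z<P$, and $\sigma_T(z)\le1$ for $z>P$.*

(ii) *Fix a randomized algorithm and its prediction, and let $V_t=\mathbb E\max_{s\le t}v(s)$. This is a peak path, $V_t$ depends only on the first $t$ slots, and the expected cost is at least $K_T+V_T$. If the algorithm is $r$-robust, then $K_t+V_t\le r\,\mathrm{OPT}_t$ on every prefix of every input.*

*Proof.* (i) Paying for a peak $V\ge L_t$ gives total cost $\sum_s b_sd(s)+V+\int_V^\infty\sigma_t$. Minimize over $V$, using that $\sigma_t$ is nonincreasing.

(ii) Any schedule costs at least $K_T+V_T$ evaluated on its running peak. Since $K_T$ is convex in the path, Jensen's inequality applies. For the last claim, complete the prefix with zero demands. ∎

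### 3.1 $\lambda$CAP: A Pareto-Optimal Algorithm

Let $A(\lambda)=1-(1-\lambda)e^\lambda$, which increases from $0$ to $1$ on $[0,1]$. Define $\lambda_\eta$ by $A(\lambda_\eta)=1-\eta\beta$. Thus $\lambda_0=1$, and $\lambda_1<1$ solves $(1-\lambda)e^\lambda=\beta$. For $\lambda\in(0,\lambda_\eta]$ put
$$Z=(1-\eta\beta)(e^\lambda-1)+\beta A(\lambda),\qquad \kappa=\frac{A(\lambda)}{Z},\qquad \rho=\frac{1-\eta\beta}{Z},$$
$$c_\eta(\lambda)=1+(1-\beta)\kappa,\qquad r_\eta(\lambda)=1+(1-\beta)\rho .$$
Note that $\kappa\le\rho$.

The algorithm buys a fraction of each layer. It uses $F_1$ on layers predicted to lie below the peak and $F_0$ on the others, where
$$F_1(x)=\rho\,(e^{\min(x,\lambda)}-1),\qquad 
F_0(x)=\begin{cases}\min\{\kappa(e^x-1),\,1\},&x\le1,\\ \max\{F_0(1),\ 1-(1-\eta)\rho\beta\},&x>1.\end{cases}$$

> **Algorithm 1: $\lambda$CAP.** In slot $t$:
>
> 1. Set $f_t(z)=1$ on forced layers. On the other layers, set $f_t(z)=F_1(\sigma_t(z))$ if $z<\hat P$, and $f_t(z)=F_0(\sigma_t(z))$ otherwise.
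> 2. Use the peak $V_t=\int_0^\infty f_t(z)\,dz$.
>
> *Integral version* (for integer $d$, $C$, $\hat P$): draw $U$ uniformly from $(0,1]$ once, and use $V_t=\#\{k\in\mathbb Z_{\ge0}:f_t(k)\ge U\}$.

**Theorem 1.** *In regime $\eta$, a pair $1\le c\le r$ is attainable if and only if*
$$(c-1)(1-\eta\beta+\beta x)+(r-1)(e^x-1-x)\ \ge\ (1-\beta)x\qquad\text{for all }x\in[0,1].\tag{1}$$
*This holds both for peak predictions and for forecasts. With $\eta=0$ it also holds for PAEGS-b with the prediction $\hat\sigma$.*

*The Pareto-optimal pairs are exactly $(c,r)=(c_\eta(\lambda),r_\eta(\lambda))$ for $0<\lambda\le\lambda_\eta$. For such a pair and any optimal peak $P$, both versions of $\lambda$CAP have expected cost at most*
$$\min\Big\{r\,\mathrm{OPT},\ \ c\,\mathrm{OPT}+(r-c)\,|\hat P-P|\,\Big(1+\sum_tb_t\Big)\Big\}.\tag{2}$$

**Remarks.** (1) For $\eta=0$ the frontier is
$$c=\frac{\lambda}{(1-\beta)(1-e^{-\lambda})+\beta\lambda},\qquad r=\frac{1-\beta+\beta\lambda}{(1-\beta)(1-e^{-\lambda})+\beta\lambda}.$$
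As $\beta\to0$ it becomes the ski-rental curve of [5–7], from which the exponential shape of $F_1$ is taken. For $\beta>0$, a fraction $\kappa\beta$ of a layer is never bought voluntarily, even when the prediction recommends the grid.

(2) Setting $c=r$ gives the optimal ratio without predictions,
$$r_\eta^*=\frac{e^{\lambda_\eta}}{e^{\lambda_\eta}-1+\beta}.$$
Hence $r_1^*>r_0^*=e/(e-1+\beta)$. A capacity limit makes the problem strictly harder.

(3) At the robustness $1+(1-\beta)/\mu$ of $\lambda$BED with parameter $\mu$, we have $\rho=1/\mu$. Since $A(\lambda)\le(e^\lambda-1)^2/2\le1/(2\rho^2)$, our consistency is at most $1+(1-\beta)\mu/2$ for $\eta=0$ and $1+\mu/2$ for $\eta=1$. The bound in [1] is $1+\mu$.

*Sketch of the proof of Theorem 1:* Under unit demand at the lowest price, robustness limits the expected peak to $\rho(e^x-1)$ after total weight $x$. The adversary then makes the algorithm pay one full peak charge. It does so with one further unit of weight if $\eta=0$, and with one spike if $\eta=1$. The spike adds almost no volume cost to the optimum, which explains the term $-\eta\beta$. For the upper bound, $F_1$ buys at the largest robust rate until (1) is tight. Appendix A has the full proof.

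### 3.2 PLAN: A Forecast-Optimal Algorithm

Theorem 1 is tight on the hardest forecast. Following the viewpoint of [10], we now ask for the least cost that an $r$-robust algorithm can pay on a given forecast.

We work in regime $\eta=1$, with $r\ge r_1^*$ and $p_m\ge p_g$. We also allow the cycle, of known length $T$, to be cut into slots of lengths $h_t\in(0,1]$. Each length is revealed with its slot and multiplies both $w_t$ and $b_t$. Proposition 1 and the guarantee (2) are unaffected, because their proofs apply to any weights with $b_t\ge aw_t\ge0$.

Put
$$\rho=\frac{r-1}{1-\beta},\qquad \theta=1-\beta\rho=r-\rho,\qquad \tau^*=\big(\ln(r/\rho)\big)^+,$$
$$\varphi_\tau(\ell)=\int_0^\tau e^{-s}\big(\theta-r\,\mathbf 1[s<\ell]\big)\,ds+e^{-\tau}\big(1-r(\ell-\tau)^+\big).$$
Let $R_t$ be the time remaining after slot $t$, multiplied by $(p_g-p^{\min})/p_m$. Define the *reserve*
$$W_t=\max_{0\le\tau\le\min(\tau^*,R_t)}\ \int_0^\infty\varphi_\tau(\ell_t(z))^+\,dz .$$
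It depends only on the input seen so far. In the spirit of threat-based policies [11], it is the budget needed to survive a demand plateau of total weight $\tau$ followed by a spike.

For a forecast with $n$ slots and a tolerance $\xi\ge0$, evaluate all quantities on the forecast and minimize over peak paths:
$$\begin{aligned}\mathrm{LP}(\xi)=\min\ & K_n+V_n\\ \text{s.t. }\ &K_t+V_t\le r\,\mathrm{OPT}_t&&(t\le n),\\ &K_t+W_t\le r\,\mathrm{OPT}_t+\xi&&(t<n).\end{aligned}$$
With one extra variable for each $(d(t)-V_t)^+$, this is a linear program with $2n$ variables and $O(n)$ constraints.

> **Algorithm 2: PLAN($\xi$).**
>
> 1. Compute an optimal path for $\mathrm{LP}(\xi)$, and follow it while the input agrees with the forecast.
> 2. From the first slot that disagrees, use $V_t=\max(V_{t-1},W_t)$, with $W_t$ computed from the actual input.

**Theorem 2.** *For every forecast, $\mathrm{LP}(\xi)$ is feasible. PLAN($\xi$) costs at most $\mathrm{LP}(\xi)$ if the forecast is correct, and at most $r\,\mathrm{OPT}+\xi$ on every input. Conversely, suppose a randomized algorithm receives this forecast and the forecast is correct.*

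(a) *If the algorithm is $r$-robust for arbitrary slot lengths, its expected cost is at least $\mathrm{LP}(0)$.*

(b) *If all slots have unit length and the algorithm is $r$-robust on such inputs, its expected cost is at least $\mathrm{LP}(\xi_0)$, where $\xi_0=2r\,(p_g/p_m)\,(\max_t\hat d(t)+C)$ and $\hat d$ is the forecast demand.*

**Remarks.** (1) With variable slot lengths, PLAN(0) is exactly optimal on every forecast. Applying (a) to $\lambda$CAP shows that PLAN(0) also attains the frontier of Theorem 1.

(2) With unit slots, PLAN($\xi_0$) does at least as well on the forecast as every $r$-robust algorithm. In money, its robustness guarantee has the additive term $2rp_g(\max_t\hat d(t)+C)$, which is independent of $T$ and $p_m$.

(3) The reserve takes polynomially many arithmetic operations, exponentials and logarithms to compute. The integrand is positive on an interval $[0,D)$, where $D$ is zero or one of the $O(t)$ breakpoints of $\ell_t$. For fixed $D$, the function $e^\tau\partial_\tau\int_0^D\varphi_\tau(\ell_t(z))\,dz$ is piecewise linear and nonincreasing in $\tau$, by (F2) in Appendix B.

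*Sketch of the proof of Theorem 2:* The potential
$$\Psi_t=K_t+\max(V_t,W_t)-r\,\mathrm{OPT}_t$$
never increases under step 2, whatever the input. Conversely, if $\Psi_t>0$ before the cycle ends, the adversary wins either by stopping or by presenting a finely divided plateau and a spike. So $\Psi_t\le0$ describes exactly the states with a robust continuation. Appendix B has the full proof.

## 4 Numerical Examples

These examples are evaluations of the formulas above. We report no trace-driven experiments.

**The impact of capacity:** For $\beta=1/2$, Theorem 1 gives the following values.

| Regime | Best ratio without predictions | Best $c$ at $r=1.5$ | Best $c$ at $r=2$ |
|---|---|---|---|
| $\eta=0$ | 1.225 | 1.145 | 1.091 |
| $\eta=1$ | 1.302 | 1.237 | 1.157 |

For PAEGS-b, [1] states $(c,r)=(1.5,\,2)$ for $\lambda$BED at $\lambda=0.5$, and $(1.169,\,2.025)$ for $\lambda$RED at $\lambda=0.2$.

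**The impact of sharing budget between layers:** Let $C=1$, $r=2$ and $p_m>2p_g$. Consider the forecast $d\equiv2$ at the lowest price, with $\sum_tw_t>1$. The path $V\equiv2$ is offline optimal. It is feasible for $\mathrm{LP}(0)$, since $\mathrm{OPT}_t\ge K_t+1$ and $W_t\le2$. So PLAN(0) has ratio exactly $1$ on this forecast. A rule that is $2$-robust on the upper layer in isolation cannot buy all of that layer in the first slot, and therefore pays strictly more.

## 5 Concluding Remarks and Future Directions

We found the randomized consistency–robustness frontier of PAEGS in both capacity regimes, and we reduced optimization for an individual forecast to a linear program. We have not removed the additive term in Theorem 2(b), and Theorem 2 does not exploit a known upper bound on demand. Ramp constraints and storage also remain open.

## Appendix A. Detailed Proof of Theorem 1

The definitions give $\kappa(1-\eta\beta)=\rho A(\lambda)$ and
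$$\rho(e^\lambda-1)+\kappa\beta=1,\qquad \kappa(1-\eta\beta+\beta\lambda)+\rho(e^\lambda-1-\lambda)=\lambda.\tag{3}$$
In particular, $F_1(x)=1-\kappa\beta$ for $x\ge\lambda$. Both $F_0$ and $F_1$ are nondecreasing, vanish at $0$, and take values in $[0,1]$. So Algorithm 1 produces a peak path.

### Upper bound

Write $c=c_\eta(\lambda)$ and $r=r_\eta(\lambda)$. Let $B(z)=\sum_{t:\,d(t)>z}b_t$, so that $B(z)\ge a\sigma_T(z)$. Define
$$\mathrm{alg}(z)=B(z)+f_T(z)+\sum_{t:\,d(t)>z}w_t(1-f_t(z)),\qquad \mathrm{opt}(z)=B(z)+1-\ell_T(z).$$
In both versions, $\mathbb E V_t=\int f_t$ and $\mathbb E(d(t)-V_t)^+\le\int_0^{d(t)}(1-f_t)$. Hence the expected cost is at most $\int\mathrm{alg}$, while $\mathrm{OPT}=\int\mathrm{opt}$.

Fix a layer that uses $F_i$, and put
$$Q_i(x)=\int_0^x(1-F_i),\qquad E_i(x)=F_i(x)+Q_i(x)-\min(x,1),\qquad N(x)=\beta x+(1-\beta)\min(x,1).$$
The sum in $\mathrm{alg}(z)$, up to the time the layer is forced, is a right Riemann sum of the nonincreasing function $1-F_i$. This gives two estimates.

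- If the layer is never forced, let $x=\sigma_T(z)$. Then $\mathrm{alg}-\mathrm{opt}\le E_i(x)$ and $(1-\beta)\,\mathrm{opt}\ge N(x)$.
- If it is first forced in slot $t$, which requires $\eta=1$, let $x=\sigma_{t-1}(z)$. Then $\mathrm{alg}-\mathrm{opt}\le Q_i(x)$ and $(1-\beta)\,\mathrm{opt}\ge1-\beta+\beta x$.

**(i) Layers using $F_1$.** The function $Q_1$ is concave. By (3), it equals $\kappa(1-\eta\beta+\beta x)$ for $x\ge\lambda$. Therefore, for all $x\ge0$,
$$x-\rho(e^x-1-x)\ \le\ Q_1(x)\ \le\ \kappa(1-\eta\beta+\beta x).\tag{4}$$
So a forced layer has ratio at most $c$.

For an unforced layer with $x\ge1$, we have $E_1(x)=Q_1(x)-\kappa\beta\le\kappa N(x)$, and the ratio is again at most $c$.

For $x\le1$, we have $E_1(x)=F_1(x)-\int_0^xF_1$. This equals $\rho x$ up to $\lambda$ and is nonincreasing afterwards. Since $N(x)=x$, the ratio is at most $r$.

**(ii) Layers using $F_0$.** For an unforced layer with $x\le1$, the same calculation gives $E_0(x)\le\kappa x$, so the ratio is at most $c$. We show that it is at most $r$ in all other cases.

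On $[0,1]$ we have $e^x-1-x\le x\le1-\eta\beta+\beta x$. Since $\kappa\le\rho$, we may exchange $\kappa$ and $\rho$ in the outer inequality of (4):
$$x-\kappa(e^x-1-x)\le\rho(1-\eta\beta+\beta x)\qquad(0\le x\le1).\tag{5}$$

Suppose $\eta=1$. Then $Q_0$ equals the left side of (5) up to a point $x_0\le1$ beyond which $F_0=1$, and it is constant afterwards. So $Q_0(x)\le\rho(1-\beta+\beta x)$ for all $x$. This covers forced layers. It also covers unforced layers with $x>1$, where $E_0=Q_0$.

Suppose $\eta=0$. On $(1,\infty)$ the slope of $E_0$ is at most $\rho\beta$, which is the slope of $\rho N$. It suffices to show $E_0(1^+)\le\rho$. If $F_0$ does not jump at $1$, then $E_0(1^+)\le\kappa\le\rho$. If it jumps, then $F_0(1)<1$, and (5) gives $Q_0(1)\le\rho(1+\beta)$. Thus $E_0(1^+)=Q_0(1)-\rho\beta\le\rho$.

**Summing over layers.** Every layer has ratio at most $r$. By Proposition 1(i), a layer below $\min(P,\hat P)$ is forced or has $x\ge1$, and a layer above $\max(P,\hat P)$ is unforced with $x\le1$. All these layers have ratio at most $c$. The remaining layers have measure $|\hat P-P|$, and each has $\mathrm{opt}(z)\le1+\sum_tb_t$. This proves (2).

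### Lower bound

Let $(c,r)$ be attainable, and write $\kappa'=(c-1)/(1-\beta)$ and $\rho'=(r-1)/(1-\beta)$. Fix $x\in(0,1]$ and a large integer $n$, and put $\varepsilon=1/n$ and $k=\lfloor xn\rfloor$. Take $p_m=n(p_g-p^{\min})$ and $p(t)\equiv p^{\min}$. Then $w_t=\varepsilon$ and $b_t=a\varepsilon$.

The input $I_\eta$ begins with $k$ slots of demand $1$. In $I_0$ they are followed by $n$ more such slots. In $I_1$ they are followed by one slot of demand $1+C$. Give the algorithm a correct prediction for $I_\eta$, of whichever type it uses, and let $V$ be the path from Proposition 1(ii).

For $j\le k$ we have $\mathrm{OPT}_j=(1+a)j\varepsilon$, so robustness gives
$$V_j\le\rho'j\varepsilon+\varepsilon\sum_{i\le j}V_i .$$
By induction, $V_j\le\rho'((1-\varepsilon)^{-j}-1)$.

Let $B=\sum_tb_td(t)$. We claim that the expected cost is at least
$$B+1+\varepsilon\sum_{j\le k}(1-V_j).$$
For $I_1$ this holds because $V_T\ge L_T=1$. For $I_0$ it holds because the peak and the last $n$ slots contribute at least $V_T+n\varepsilon(1-V_T)=1$ beyond $B$.

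The path $V\equiv1$ shows that $\mathrm{OPT}\le B+1+\varepsilon C$. Also $(1-\beta)(B+1)\to1-\eta\beta+\beta x$ as $n\to\infty$. In the limit, consistency gives
$$\int_0^x\big(1-\rho'(e^s-1)\big)\,ds\le\kappa'(1-\eta\beta+\beta x),$$
which is (1). For $\eta=0$ the argument uses only 0/1 demands.

### The bounds match

Suppose $c\le r$ satisfy (1). At $\lambda=\lambda_\eta$ we have $\kappa=\rho$. Comparing (1) at $x=\lambda_\eta$ with (3), and using $\kappa'\le\rho'$, gives $\rho'\ge\rho(\lambda_\eta)$.

The function $\rho(\lambda)$ is continuous and tends to infinity as $\lambda\to0$. So some $\lambda\in(0,\lambda_\eta]$ has $\rho(\lambda)=\rho'$. Comparing (1) at $x=\lambda$ with (3) gives $\kappa'\ge\kappa(\lambda)$. Hence $\lambda$CAP attains $(c,r)$.

Finally, the pair $(c_\eta(\lambda),r_\eta(\lambda))$ makes (1) tight at $x=\lambda$, where the coefficients of $c$ and $r$ are both positive. It is therefore Pareto optimal. ∎

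## Appendix B. Detailed Proof of Theorem 2

We use four facts about $\varphi_\tau(\ell)$ for $\ell\in[0,1]$.

**(F1)** We have $\partial_\ell\varphi_\tau=-re^{-\min(\tau,\ell)}\in[-r,0]$. Also $\varphi_0(\ell)=1-r\ell$, and $\varphi_\tau(0)=\theta+(1-\theta)e^{-\tau}\in[\theta,1]$.

**(F2)** Differentiation gives
$$\partial_\tau\varphi_\tau=e^{-\tau}\big(r(\ell-\tau)^+-\beta\rho\big)=re^{-\min(\tau,\ell)}-\rho-\varphi_\tau .$$
By the first form, $\partial_\tau\varphi_\tau\le r$. By the second, $e^\tau\varphi_\tau$ is nondecreasing on $[0,\tau^*]$. Moreover, $\varphi_\tau^+$ is nonincreasing on $[\tau^*,\infty)$. Indeed, on this range the derivative is negative wherever $\varphi_\tau>0$: use the first form if $\tau\ge\ell$ and the second if $\tau<\ell$.

**(F3)** Let $w\ge0$, $\delta=\min(w,\ell)$ and $y=\varphi_\tau(\ell-\delta)$. Splitting the defining integral at $w$ gives
$$\varphi_{\tau+w}(\ell)=\theta(1-e^{-w})-r(1-e^{-\delta})+e^{-w}y.$$
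With $\chi(s)=e^{-s}-1+s\in[0,s^2/2]$, this reads
$$\varphi_{\tau+w}(\ell)=\big[(1-w)y+\theta w-r\delta\big]+\chi(w)(y-\theta)+r\chi(\delta).$$

**(F4)** We have $\varphi_\tau(1)\le0$ for $\tau\le\tau^*$. To see this, note that $r\ge r_1^*$, so the pair $(r,r)$ satisfies (1) with $\eta=1$. For $\tau\le1$ it follows that
$$e^\tau\varphi_\tau(1)=\tau-\rho(1-\beta+\beta\tau)-\rho(e^\tau-1-\tau)\le0.$$
At $\tau=1$ this gives $1/\rho\le e-1$. Hence $r/\rho=1/\rho+1-\beta<e$, and so $\tau^*<1$.

By (F4), layers above all past demands contribute nothing to $W_t$. In particular, $W_t$ is finite and $W_0=\Psi_0=0$. Taking $\tau=0$ shows that $W_t$ is at least the length of the initial interval $\{z:\ell_t(z)=0\}$. Thus $W_t\ge L_t$, and step 2 of PLAN is feasible.

### The reserve is sufficient

**Lemma 1.** *If $V_t=\max(V_{t-1},W_t)$, then $\Psi_t\le\Psi_{t-1}$.*

*Proof.* Write $w,b,d$ for the data of slot $t$, and note that $w\le1$. Put $\ell=\ell_{t-1}$, $\ell'=\ell_t$ and $J=\int(\ell-\ell')$. By Proposition 1(i),
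$$\Psi_t-\Psi_{t-1}=V_t-\max(V_{t-1},W_{t-1})+w(d-V_t)^+-(r-1)bd-rJ.\tag{6}$$
Let $\tau'$ attain the maximum defining $W_t$.

(i) *$V_t=V_{t-1}>W_t$.* Every layer $z\in(V_t,d)$ has $\ell'(z)>0$, and hence $\ell(z)-\ell'(z)=w$. So $J\ge w(d-V_t)^+$, and (6) is nonpositive.

(ii) *$V_t=W_t\ge d$.* The value $\tau'$ is also admissible for $W_{t-1}$. By (F1), $W_t\le W_{t-1}+rJ$, and (6) is nonpositive.

(iii) *$V_t=W_t<d$.* Since $(r-1)b\ge(r-1)aw=(1-\theta)w$, it suffices to prove
$$(1-w)W_t+\theta wd-rJ\le W_{t-1}.$$
Put $\tau=\min(\tau'+w,\tau^*)$. It is admissible for $W_{t-1}$ because $R_{t-1}\ge R_t+w$. The claim follows by integrating the inequality
$$(1-w)\,\varphi_{\tau'}(\ell')^++\theta w\,\mathbf 1[z<d]-r(\ell-\ell')\ \le\ \varphi_\tau(\ell)^+,\tag{7}$$
which we now prove for each layer $z$.

If $z\ge d$, then $\ell'=\ell$. By (F2),
$$\varphi_\tau(\ell)^+\ge e^{\tau'-\tau}\varphi_{\tau'}(\ell)^+\ge(1-w)\,\varphi_{\tau'}(\ell)^+.$$

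If $z<d$, then $\ell'\le\ell-\delta$ with $\delta=\min(w,\ell)$. Equality holds unless the layer has just been forced. By (F1), the left side of (7) is nondecreasing in $\ell'$, so we may assume $\ell'=\ell-\delta$. Let $y=\varphi_{\tau'}(\ell')$. Either $\delta=w$, or else $\ell'=0$ and $y\ge\theta$.

- Suppose $y\le0$. The left side of (7) is $\theta w-r\delta$. In the first alternative this equals $-\rho w\le0$. In the second it is nonpositive because $\theta\le y\le0$.
- Suppose $y>0$. The left side of (7) is the bracket in (F3). The remaining terms of (F3) equal $\chi(w)(y+\rho)\ge0$ in the first alternative, and each is nonnegative in the second. So the left side is at most $\varphi_{\tau'+w}(\ell)$, which is at most $\varphi_\tau(\ell)^+$ by (F2). ∎

By Lemma 1, using step 2 from the start keeps $\Psi_t\le0$. This path is feasible for $\mathrm{LP}(0)$, and hence for $\mathrm{LP}(\xi)$.

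If the forecast is correct, PLAN($\xi$) pays at most $\mathrm{LP}(\xi)\le r\,\mathrm{OPT}$. Otherwise, let $t$ be the first slot that disagrees. Then $t\le n$, because $n$ matching slots would exhaust the cycle. The constraints give $\Psi_{t-1}\le\xi$, and Lemma 1 preserves this bound to the end. The cost is then at most $r\,\mathrm{OPT}+\xi$.

### The reserve is necessary

**Lemma 2.** *Let $V$ be the path of an $r$-robust algorithm from Proposition 1(ii). Suppose that the time after slot $t$ may be divided into $k\ge1$ slots of length $h$. Then*
$$K_t+W_t\le r\,\mathrm{OPT}_t+2rh\,\frac{p_g}{p_m}\Big(\max_{s\le t}d(s)+C\Big).$$

*Proof.* Let $\tau$ attain $W_t$. By (F1) and (F4), there is $D\le\max_{s\le t}d(s)$ with
$$W_t=\int_0^D\varphi_\tau(\ell_t(z))\,dz.$$
Put $\varepsilon=h(p_g-p^{\min})/p_m\le1$, so that $R_t=k\varepsilon$. Let $m=\min(\lfloor\tau/\varepsilon\rfloor,k-1)$, so that $\tau-\varepsilon\le m\varepsilon\le\tau$.

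Continue the input at price $p^{\min}$ with $m$ slots of demand $D$, then one slot of demand $D+C$, then zeros. Since $D\le L_t+C$, the plateau forces no new layer. After $j$ plateau slots, the layers below $D$ have $\ell^j=(\ell_t-j\varepsilon)^+$. Define
$$M_j=r\,\mathrm{OPT}_{t+j}-K_{t+j},\qquad G_j=\int_0^D\varphi_{(m-j)\varepsilon}(\ell^j)\,dz-M_j,\qquad \Gamma=r(1+a)\varepsilon(D+C).$$
We show $G_j\le\Gamma$ by backward induction on $j$.

*The spike.* It makes the peak at least $D$ and raises the optimum by at most $a\varepsilon(D+C)+\int_0^D\ell^m+\varepsilon C$. Robustness gives $D\le M_m+r\int_0^D\ell^m+\Gamma$. This is $G_m\le\Gamma$.

*The plateau.* Let $1\le j\le m$ and $\delta=\ell^{j-1}-\ell^j$. Since $(r-1)a=1-\theta$,
$$M_j=M_{j-1}+(1-\theta)\varepsilon D+r\int_0^D\delta\,dz-\varepsilon(D-V_{t+j})^+ .$$
Robustness gives $V_{t+j}\le M_j$, and therefore
$$M_{j-1}\ge(1-\varepsilon)M_j+\int_0^D(\theta\varepsilon-r\delta)\,dz .$$
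Because $m\ge1$, we have $\tau^*>0$ and so $\theta>0$. With $w=\varepsilon$, the terms outside the bracket in (F3) are then at most $(1+r)\varepsilon^2/2\le r\varepsilon^2$. Hence
$$G_{j-1}\le(1-\varepsilon)G_j+\varepsilon\cdot r\varepsilon D\le\Gamma .$$

Finally, $\partial_\tau\varphi_\tau\le r$ gives $W_t-M_0\le G_0+r\varepsilon D\le2\Gamma$. Since $(1+a)\varepsilon=hp_g/p_m$, this is the claim. ∎

Apply Lemma 2 to every proper prefix of the forecast. In case (a), let $k\to\infty$, so that $h\to0$. In case (b), take $h=1$. Together with Proposition 1(ii), this shows that the algorithm's path is feasible for $\mathrm{LP}(0)$ or $\mathrm{LP}(\xi_0)$, respectively. Its expected cost is at least the objective value of that path. This proves Theorem 2. ∎

## Appendix C. The Earlier Guarantees for $\lambda$RED and RED

**$\lambda$RED.** If $\hat\sigma>1$ and $\lambda<1$, the algorithm of [1] chooses $s=-1$ with a probability $q>0$ that depends only on $\lambda$ and $\beta$. It then uses the grid in the first slot. On an input with demand $1$ in that slot and $0$ afterwards, its ratio is at least $q\,p_m/p_g$. This is unbounded for fixed $\lambda$ and $\beta$. The analysis in [1] applies at $s=-1$ a cost formula that is valid only for $s\ge0$. For small $\lambda$, no other algorithm attains the stated pair either. That pair has $c\to1$ with $r$ bounded as $\lambda\to0$, which violates (1) for small $x$.

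**RED with limited capacity.** Run the layered RED on the input $I_1$ of Appendix A with $x=1$. As $n\to\infty$, its expected generator premium on the bottom layer tends to
$$\mathbb E\min(s,1)=\frac{1+\beta}{e-1+\beta}.$$
The spike then forces the peak charge, even when $s=\infty$. The optimum tends to $1+a=1/(1-\beta)$. So the limiting ratio is at least
$$1+\frac{1-\beta^2}{e-1+\beta}\ >\ \frac{e}{e-1+\beta}.$$
The guarantee of [2] for demands at most $C$ is unaffected.
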